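# Temporal logic control of general Markov decision processes by kernel-independent policy refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $(\epsilon,\delta)$-probabilistic simulation relation allows a policy for an abstract model to be refined to a concrete general Markov decision process. The usual refined controller is built from a coupling of the two transition kernels, so it changes with the concrete model. We show that the controller does not need this coupling. For an abstraction with a Polish state space and countably many inputs, and for any Borel specification, one controller serves all concrete models that share a relation and an interface. Up to an arbitrarily small loss, it attains the best guarantee that follows from the abstraction and $(\epsilon,\delta)$ when each model may have its own controller. For finite abstractions and LTL there is no loss, and the controller's only memory is the specification automaton. For $k$ simultaneous specifications, the worst-case price of not knowing the coupling is a factor $\Theta(k)$ in the violation probabilities.

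## 1 Introduction

Controllers for stochastic systems over continuous spaces are often designed on a simpler model and then refined to the original one. In safety-critical applications the refinement must come with a guarantee, and that guarantee should survive imperfect knowledge of the dynamics.

For general Markov decision processes (gMDPs), Haesaert, Soudjani and Abate [1] compute from an abstraction $\hat{\mathbf M}$ and a co-safe formula $\psi$ a number $r$ such that

$$\forall\,\mathbf M\succeq_\epsilon^\delta\hat{\mathbf M}\quad\exists\,\mathbf C:\qquad \mathbb P_{\mathbf C\times\mathbf M}(\psi)\ge r. \tag{1}$$

The simulation consists of a relation between states, an interface that translates inputs, and a coupling of the kernels, called a lifting. Their controller samples its next abstract state from the lifting, conditioned on the measured concrete state. It is therefore not enough to know that a lifting exists.

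We exchange the quantifiers in (1). Given only the relation and the interface, we construct one controller for all concrete kernels that admit a lifting.

- For co-safe formulas and constant $\delta>0$, it attains the bound of [1] up to any $\eta>0$, with no memory besides the automaton (Theorem 1).
- For countably many abstract inputs and any Borel specification, it attains, up to any $\eta>0$, *every* $r$ for which (1) is true (Theorem 2). This is the main result.
- In the same setting, $k$ simultaneous bounds on violation probabilities are preserved up to a factor $k+\eta$. A factor $(k+1)/2$ can be unavoidable (Theorem 3).
- For finite abstractions and LTL, one can take $\eta=0$, and the controller is a lookup in a priority list (Theorem 4).

**Related Work.** The relations were introduced in [2], and the recursion of [1] is analysed further in [3]. All three papers refine through the lifting. The closest work is that of Schön et al. [4], who obtain one controller for a parametric family by requiring a parameter-independent update of the abstract state. Section 5 shows that this requirement can force $\delta>0.135$ where we need only $\delta=0$. Badings and Abate [5] handle uncertain kernels for single-valued relations, where the concrete state determines the abstract one. Our relations may be arbitrary Borel sets.

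For non-stochastic systems, simple refinements have been obtained by strengthening the relation [6,7]. Girard [8] instead selects the related abstract state of best value, and we take this idea from him. The proof of Theorem 2 adapts Martin's auxiliary game [9,10] as a tool. The lists in Theorem 4 come from a pairwise, stochastic variant of Ohlmann's saturation argument [11].

Section 2 states the problem. Section 3 treats co-safe properties, and Section 4 treats Borel specifications. Section 5 covers finite abstractions and a toy example. The theorems are proved in the appendix.

## 2 Problem statement: refinement without the concrete kernel

### 2.1 Preliminaries and notations

State, input and output spaces are Polish. We use three standard facts.

**(F1)** Let $B\subseteq E\times E'$ be Borel and let $g$ be bounded and Borel on $B$. The projection of $B$ to $E$ and the function $e\mapsto\sup_{e':(e,e')\in B}g(e,e')$ are universally measurable. For each $\eta>0$, a universally measurable selector attains this supremum within $\eta$ [12, Props. 7.47, 7.50].

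**(F2)** A two-player game of perfect information with an arbitrary set of moves is determined if its winning set is Borel in the product of the discrete topologies [13, Thm. 20.5].

**(F3)** In a finite turn-based stochastic parity game, both players have optimal deterministic memoryless strategies [14].

### 2.2 Models, control strategies and specifications

Fix a metric output space $(\mathbb Y,d)$ and a Borel labelling $\mathsf L:\mathbb Y\to\Sigma$ onto a finite alphabet. A gMDP $\mathbf M=(\mathbb X,\pi,\mathbb T,\mathbb A,h)$ has a state space $\mathbb X$, an initial law $\pi$, an input space $\mathbb A$, a Borel kernel $\mathbb T(\cdot\mid x,a)$ and a Borel output map $h:\mathbb X\to\mathbb Y$. We write $\ell=\mathsf L\circ h$. A distribution in place of an input denotes the averaged kernel.

A control strategy $\mathbf C$ observes the states, updates an internal memory and selects inputs, all through universally measurable kernels. A *specification* is a Borel function $f:\Sigma^{\mathbb N}\to[0,1]$, and

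$$J_f(\mathbf C,\mathbf M):=\mathbb E_{\mathbf C\times\mathbf M}\,f\big(\ell(x_0),\ell(x_1),\dots\big).$$

We identify an LTL formula with the indicator of the words satisfying it.

### 2.3 Approximate simulation relations and frames

Fix an abstraction $\hat{\mathbf M}=(\mathbb S,\hat\pi,\hat{\mathbb T},\mathbb U,\hat h)$, a number $\epsilon\ge0$, a Borel function $\delta:\mathbb S\times\mathbb U\to[0,1]$ and a number $\delta_0\in[0,1]$. The setting of [1] is that of *constant* $\delta$, meaning $\delta\equiv\delta_0$. For a relation $\mathcal R$, a *$\gamma$-lifting* of two probability measures is a coupling that gives $\mathcal R$ mass at least $1-\gamma$.

**Definition 1 (Frame).** A frame $\mathcal F=(\mathbb X,\mathbb A,h,\mathcal R,I)$ consists of concrete state and input spaces, an output map, a Borel relation $\mathcal R\subseteq\mathbb S\times\mathbb X$ on which $d(\hat h(s),h(x))\le\epsilon$, and a Borel interface kernel $I(da\mid u,s,x)$. A gMDP $\mathbf M=(\mathbb X,\pi,\mathbb T,\mathbb A,h)$ *belongs to* $\mathcal F$ if:

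1. there is a Borel kernel $\mathbb W(\cdot\mid u,s,x)$ which, for all $(s,x)\in\mathcal R$ and $u\in\mathbb U$, is a $\delta(s,u)$-lifting of $\hat{\mathbb T}(\cdot\mid s,u)$ and $\mathbb T(\cdot\mid x,I(u,s,x))$;
2. $\hat\pi$ and $\pi$ have a $\delta_0$-lifting.

We write $\hat{\mathbf M}\preceq^\delta_\epsilon\mathbf M$ if $\mathbf M$ belongs to some frame. For constant $\delta$ this is the simulation of [1]. Our examples use the following known result.

**(F4)** If $\hat{\mathbf M}\preceq^0_\epsilon\mathbf M$, every abstract strategy has a refinement, depending on the lifting, under which the two output sequences can be coupled to stay within $\epsilon$ over any given finite horizon [2].

Two conventions shorten the notation. First, we add an absorbing abstract state $\bot$ and put $\mathbb S_\bot=\mathbb S\cup\{\bot\}$. It is related to every $x$, it has $\delta(\bot,\cdot)=0$, and the interface applies a fixed input there. Second, initial laws are regarded as transitions out of a dummy state $*$, with $\hat{\mathbb T}(\cdot\mid *,u)=\hat\pi$ and $\delta(*,u)=\delta_0$.

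The labels compatible with an abstract state are

$$\Lambda(s):=\{\mathsf L(y):d(\hat h(s),y)\le\epsilon\},\qquad\Lambda(\bot):=\Sigma .$$

The map $\Lambda$ is universally measurable by (F1), and $s\mathcal Rx$ implies $\ell(x)\in\Lambda(s)$.

### 2.4 Problem statement

The supremum of all guarantees of the form (1) is

$$p^*(f):=\inf_{\mathbf M\succeq^\delta_\epsilon\hat{\mathbf M}}\ \sup_{\mathbf C}\ J_f(\mathbf C,\mathbf M).$$

No valid bound that depends only on $\hat{\mathbf M}$, $\epsilon$, $\delta$ and $f$ can exceed it, even if the controller knows $\mathbf M$.

**Problem 1.** Given $f$ and a frame $\mathcal F$, find one strategy that guarantees $p^*(f)$, to any prescribed accuracy, for all $\mathbf M\in\mathcal F$.

## 3 Kernel-independent refinement for co-safe properties

Let $\psi$ be a syntactically co-safe LTL (scLTL) formula. Take a deterministic finite automaton $(Q,q_{\rm in},\tau,Q_F)$ for it, with $Q_F$ absorbing. Let $\delta$ be constant, and let $\mu(du\mid s,q)$ be a universally measurable policy. Bounded horizons are included by placing a counter in $Q$.

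The value function $V$ of [1] equals $1$ for $q\in Q_F$. For $q\notin Q_F$ it is the increasing limit, starting from $0$, of the recursion

$$V(s,q)\leftarrow\max\Big\{0,\ \int\min_{\alpha\in\Lambda(s')}V\big(s',\tau(q,\alpha)\big)\,\hat{\mathbb T}\big(ds'\mid s,\mu(s,q)\big)-\delta\Big\}. \tag{2}$$

The robust satisfaction probability $r^\mu$ is the right-hand side of (2) at $(*,q_{\rm in})$.

A *selector* is a universally measurable map $\sigma:\mathbb X\times Q\to\mathbb S_\bot$ with $\sigma(x,q)\,\mathcal R\,x$. With $q_{-1}=q_{\rm in}$ and $\mu(\bot,\cdot)$ arbitrary, it defines the feedback

$$q_t=\tau(q_{t-1},\ell(x_t)),\quad s_t=\sigma(x_t,q_t),\quad u_t\sim\mu(s_t,q_t),\quad a_t\sim I(u_t,s_t,x_t). \tag{3}$$

**Theorem 1.** *Let $\delta>0$ be constant, and let $\psi$ and $\mu$ be as above. For every frame $\mathcal F$ and every $\eta>0$ there is a selector such that (3) satisfies $\psi$ with probability at least $r^\mu-\eta$ for all $\mathbf M\in\mathcal F$. If $\mathbb S$ is finite, one can take $\eta=0$.*

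The selector nearly maximises $V(\cdot,q)$ over the states related to $x$. The resulting sequence $s_t$ need not follow the abstract dynamics. The lifting appears only in the proof.

## 4 Kernel-independent refinement for Borel specifications

### 4.1 One specification

**Theorem 2.** *Let $\mathbb U$ be countable. For every Borel $f:\Sigma^{\mathbb N}\to[0,1]$, every frame $\mathcal F$ and every $\eta>0$, there is a strategy $\mathbf C$ such that*

$$J_f(\mathbf C,\mathbf M)\ \ge\ p^*(f)-\eta\qquad\text{for all }\mathbf M\in\mathcal F.$$

*The strategy is deterministic if the interface is.*

Maximising a value function is no longer enough. A controller can move forever between states of value one without meeting a liveness requirement. We maximise a function of the abstract history whose upper limit is at most $f$ along *every* path, including paths of abstract probability zero.

The link between the two models is a one-step inequality. For Borel $g:\mathbb S_\bot\times\Sigma\to[0,1]$, put

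$$g_\flat(s):=\min_{\alpha\in\Lambda(s)}g(s,\alpha),\qquad g^\sharp(x):=\sup_{s\in\mathbb S_\bot:\ s\mathcal Rx}g(s,\ell(x)),$$

$$\Phi_{s,u}(g):=\sup_{0\le\rho\le1}\Big\{\int\min\{g_\flat(s'),\,g_\flat(\bot)+\rho\}\,\hat{\mathbb T}(ds'\mid s,u)-\rho\,\delta(s,u)\Big\}.$$

This is the worst-case expectation when mass at most $\delta(s,u)$ is moved to $\bot$, in the variational form familiar from conditional value-at-risk [15].

**Lemma 1.** *For $\mathbf M\in\mathcal F$, $s\mathcal Rx$ and $u\in\mathbb U$,*

$$\int g^\sharp(x')\,\mathbb T\big(dx'\mid x,I(u,s,x)\big)\ge\Phi_{s,u}(g),\qquad\int g^\sharp\,d\pi\ge\Phi_{*,u}(g).$$

*Remark 1.* The guarantee in Theorem 2 uses the concrete kernel only through Lemma 1. It therefore persists if the kernel switches measurably among those of $\mathcal F$, depending on the past.

*Remark 2.* If $\mathbb U$ is uncountable, replace it by any countable family of Borel decision rules, and average $\hat{\mathbb T}$, $\delta$, $I$ and $\mathbb W$ over each rule. Theorem 2 then gives the value $p^*$ of this restricted abstraction.

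*Remark 3.* The loss $\eta$ cannot be removed in general. Let $\epsilon=\delta=0$. The abstraction draws $s$ uniformly from $(0,1)$ and then reaches a target with probability $s$, and a sink otherwise. So $p^*=1/2$ by (F4). Let $s\mathcal Rx$ mean $s<x$, with interface $a=s$. From $x\in(0,2)$, input $a\in[0,1]$ reaches the target with probability $a\mathbf 1\{a<x\}$. The initial states of both models all have the same output. The models with $x_0$ uniform on $(\theta,1+\theta)$, for $0<\theta<1$, all belong to this frame. Any strategy succeeds from $x$ with some probability $w(x)<x$. As $\theta\to0$, its success probability tends to $\int_0^1w<1/2$.

### 4.2 Several specifications

Our controller depends on the specification, whereas the refinement in (F4) does not. The next result shows that this dependence is necessary and quantifies its cost.

**Theorem 3.** *Let $\mathbb U$ be countable, let $\psi_1,\dots,\psi_k\subseteq\Sigma^{\mathbb N}$ be Borel, and let $p_1,\dots,p_k>0$. Suppose that every $\mathbf M\succeq^\delta_\epsilon\hat{\mathbf M}$ has a strategy which, for all $i$, violates $\psi_i$ with probability at most $p_i$.*

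*(a) For every frame $\mathcal F$ and every $\eta>0$, one strategy violates $\psi_i$ with probability at most $(k+\eta)p_i$, for all $i$ and all $\mathbf M\in\mathcal F$.*

*(b) The factor cannot be lowered below $k$ for deterministic strategies, or below $(k+1)/2$ for randomised ones. This holds already for finite models with $\epsilon=\delta=0$ and a deterministic interface.*

## 5 Finite implementation and toy example

**The abstract game.** Let $\mathbb S$ and $\mathbb U$ be finite. Let $\psi$ be an LTL formula, or any $\omega$-regular property. Take a deterministic parity automaton $(Q,q_{\rm in},\tau)$ for it, with non-negative priorities on $Q$. A run is accepting if the largest priority seen infinitely often is even.

Our controller can also recover when the lifting fails. Say that a nonempty set $D\subseteq\mathbb S_\bot$ *covers* a frame if every $x$ is related to some element of $D$. The set $\{\bot\}$ covers every frame. Let $\mathcal P_D(s,u)$ be the polytope of distributions obtained from $\hat{\mathbb T}(\cdot\mid s,u)$ by moving mass at most $\delta(s,u)$ into $D$.

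The stochastic parity game $G_D$ starts at $(*,q_{\rm in})$. From a vertex $(s,q)$ it proceeds as follows.

1. Player Max chooses $u\in\mathbb U$.
2. Player Min chooses an extreme point of $\mathcal P_D(s,u)$, from which $s'$ is drawn.
3. Min chooses $\alpha\in\Lambda(s')$, and the play moves to $(s',\tau(q,\alpha))$.

The vertex $(s,q)$ has the priority of $q$. All intermediate vertices have priority $0$.

**Theorem 4.** *Let $\mathbb S$ and $\mathbb U$ be finite, and put $n=|\mathbb S_\bot|$. There are a map $\mu:\mathbb S_\bot\times Q\to\mathbb U$ and, for each $q$, an ordered list of $\mathbb S_\bot$ with the following property. If $\sigma(x,q)$ is the first state in the list for $q$ that is related to $x$, then (3) satisfies $\psi$ with probability at least $\operatorname{val}(G_D)$, for every model of every frame covered by $D$. Moreover,*

$$\operatorname{val}(G_{\{\bot\}})=p^*(\psi).$$

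*The lists and $\mu$ can be found by solving at most $|Q|\binom n2+2$ stochastic parity games, each obtained from $G_D$ by adding at most $|Q|\binom n2$ vertices.*

The lists do not depend on the frame. For the gridded linear models of [1], the controller takes the first listed grid point whose ellipsoid contains the measured state, unless $\bot$ comes earlier. It never reconstructs the noise.

Recovery can raise the guarantee above $p^*$. Let $\delta>0$ be constant and $|\Sigma|\ge2$. Suppose that each $\hat{\mathbb T}(\cdot\mid s,u)$ with $s\in\mathbb S$ gives mass greater than $\delta$ to a state $s'$ with $\Lambda(s')=\{\alpha\}$. For $\psi=\Box\Diamond\alpha$ we have $p^*=0$, because Min can reach $\bot$ almost surely in $G_{\{\bot\}}$. In $G_{\mathbb S}$, however, each step produces $\alpha$ with probability bounded away from zero, so $\operatorname{val}(G_{\mathbb S})=1$.

**Toy example.** Consider

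$$x_{t+1}=x_t+a_t+\theta+w_t,\qquad s_{t+1}=s_t+w_t,\qquad x_0=s_0=0,$$

with identity outputs, independent standard Gaussian $w_t$ and unknown $\theta\in[-1,1]$. Take $\mathcal R=\{|s-x|\le1\}$ and the interface $a=s-x$. Sharing the noise gives $x'-s'=\theta$, so all these models belong to one frame with $\epsilon=1$ and $\delta=0$.

Let $\psi=\Diamond\{y\ge b\}$ with $b>0$. The abstract walk exceeds $b+1$ almost surely, so $p^*=1$ by (F4). Theorem 2 certifies $1-\eta$ for all $\theta$ at once. Here the choice $s=x+1$ in fact attains $1$.

Now keep the relation and the interface, but update the abstract state by a kernel $G(ds'\mid x')$ independent of $\theta$, as in [4]. Translate so that the current abstract state is $0$. The joint law $P_\theta=\mathcal N(\theta,1)(dx')\,G(ds'\mid x')$ must then dominate a measure $\mathbb W_\theta$ on $\mathcal R$ that has mass at least $1-\delta$ and $s'$-marginal at most $\mathcal N(0,1)$. On $\mathcal R$, the inequality $x'\ge1$ implies $s'\ge0$. Hence

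$$\mathbb W_1(s'\ge0,\ x'<1)\le\tfrac12-\mathbb W_1(x'\ge1)=(P_1-\mathbb W_1)(x'\ge1).$$

Adding $(P_1-\mathbb W_1)(x'<1)$ gives $P_1(s'\ge0,\,x'<1)\le\delta$. Symmetrically, $P_{-1}(s'\le0,\,x'>-1)\le\delta$. With $\varphi$ the standard Gaussian density, the sum of these two bounds yields

$$\delta\ge\tfrac12\int_{-1}^1\min\{\varphi(x-1),\varphi(x+1)\}\,dx=\int_1^2\varphi>0.135 .$$

Let $T$ be the first time at which $s_t\ge b+1$. For $v\in[0,1]$ we have $\max\{0,v-\delta\}\le(1-\delta)v\le e^{-1/8}v$. Recursion (2) therefore certifies at most $\mathbb E\,e^{-T/8}$. This is at most $e^{-b/2}$, by optional stopping of the martingale $e^{s_t/2-t/8}$. On the same frame, the certified probability thus improves from at most $e^{-b/2}$ to $1-\eta$.

## 6 Conclusions and future work

For a single specification and countably many abstract inputs, knowing that a lifting exists gives the same worst-case guarantee as knowing the lifting, up to an arbitrarily small loss. For finite abstractions and LTL, priority lists attain that guarantee exactly.

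We have not determined which abstractions with uncountable input sets satisfy Theorem 2 with the unrestricted value $p^*$. The best constant for randomised strategies in Theorem 3 also remains open, between $(k+1)/2$ and $k$.

## A Additional proofs

We begin with a standard device for discarding null sets.

**Lemma 2.** *Let $\nu$ be a probability measure and $(P_j)$ a countable family of universally measurable kernels on a Polish space. Let $m$ be a mixture, with positive weights, of all the measures $\nu P_{j_1}\cdots P_{j_n}$, $n\ge0$. Every $m$-conull set contains a Borel set $E$ with $\nu(E)=1$ and $P_j(E\mid e)=1$ for all $j$ and all $e\in E$.*

*Proof.* We have $mP_j\ll m$. So if $B$ is Borel and conull, the set $\{e\in B:P_j(B\mid e)=1\ \forall j\}$ is conull and contains a Borel conull set. Iterate this step and intersect the resulting sets. ∎

### Proof of Theorem 1

By monotone convergence, $V$ is a universally measurable fixed point of (2). Apply Lemma 2 to $\hat\pi$ and the kernels $\hat{\mathbb T}(\cdot\mid s,\mu(s,q))$, $q\in Q$. It gives a Borel set $E\subseteq\mathbb S$ of full $\hat\pi$-measure, closed under these kernels, on which $V$ is Borel. Redefine $V(s,q)=\mathbf 1_{Q_F}(q)$ for $s\in\mathbb S_\bot\setminus E$. Now $V$ is Borel, the fixed-point equation still holds on $E$, and $r^\mu$ is unchanged.

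Put $V^\sharp(x,q)=\sup_{s\mathcal Rx}V(s,q)$. By (F1), choose a selector with $V(\sigma(x,q),q)\ge V^\sharp(x,q)-\eta\delta$. For finite $\mathbb S$ this is possible with $\eta=0$.

Fix $\mathbf M\in\mathcal F$. Let $P(x,q)$ be the probability of reaching $Q_F$ from $(x_t,q_t)=(x,q)$ under (3). Define

$$\Delta=\max\{0,\sup(V^\sharp-P)\}\in[0,1],\qquad m_q(s')=\min_{\alpha\in\Lambda(s')}V(s',\tau(q,\alpha)).$$

For all $s'$, $x'$ and $q$,

$$P\big(x',\tau(q,\ell(x'))\big)\ \ge\ m_q(s')-\Delta-(1-\Delta)\mathbf 1\{(s',x')\notin\mathcal R\}. \tag{4}$$

On $\mathcal R$ this follows from $P\ge V^\sharp-\Delta$ and $\ell(x')\in\Lambda(s')$. Off $\mathcal R$ the right-hand side is not positive.

Let $s=\sigma(x,q)$. If $q\notin Q_F$ and $V(s,q)>0$, integrate (4) against $\mathbb W(\cdot\mid u,s,x)$ and then against $\mu(du\mid s,q)$. By (2),

$$P(x,q)\ge V(s,q)+\delta-\Delta-(1-\Delta)\delta=V(s,q)-(1-\delta)\Delta .$$

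This inequality is trivial if $q\in Q_F$ or $V(s,q)=0$. Hence $\Delta\le\eta\delta+(1-\delta)\Delta$, that is, $\Delta\le\eta$. Finally, integrating (4) with $q=q_{\rm in}$ against the initial lifting shows that $\psi$ holds with probability at least $r^\mu-\eta$. ∎

### Proof of Lemma 1

Since $\bot\mathcal Rx'$, we always have $g^\sharp(x')\ge g_\flat(\bot)$. If $s'\mathcal Rx'$, we also have $g^\sharp(x')\ge g_\flat(s')$. Therefore

$$g^\sharp(x')\ge\min\{g_\flat(s'),g_\flat(\bot)+\rho\}-\rho\,\mathbf 1\{(s',x')\notin\mathcal R\}.$$

Integrate against the lifting and take the supremum over $\rho$. ∎

### Proof of Theorem 2

Let $Z=\mathbb U\times\mathbb S_\bot\times\Sigma$. An *abstract history* is an element $\zeta\in Z^n$, and $s(\zeta)$ is its last abstract state, with $s(\emptyset)=*$. We regard $f$ as a function on $Z^{\mathbb N}$ through the label coordinates. The prefix of length $n$ of $z\in Z^{\mathbb N}$ is written $z|n$.

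Define a reference kernel $\Gamma(\cdot\mid\zeta)$ on $Z$ as follows. Draw $u$ from a fixed law that charges every input, draw $s'$ from the equal mixture of $\hat{\mathbb T}(\cdot\mid s(\zeta),u)$ and the point mass at $\bot$, and draw $\alpha$ uniformly. This is where countability of $\mathbb U$ is needed. Let $\lambda_n$ be the induced law on $Z^n$. "Almost everywhere" refers to these laws.

For Borel $w:Z^{n+1}\to[0,1]$, define the universally measurable function

$$(\Phi w)(\zeta)=\sup_{u\in\mathbb U}\Phi_{s(\zeta),u}\big(w(\zeta,u,\cdot,\cdot)\big).$$

The operator $\Phi$ fixes constants. Directly from its definition,

$$w(\zeta,\cdot)\le w'(\zeta,\cdot)+\gamma\quad\Gamma(\cdot\mid\zeta)\text{-a.s.}\quad\Longrightarrow\quad\Phi w(\zeta)\le\Phi w'(\zeta)+\gamma. \tag{5}$$

The next lemma is Martin's argument [9], with sets of positive measure in place of single histories so that all functions stay measurable.

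**Lemma 3.** *For each $c\in(0,1]$, at least one of the following holds.*

*(A) There are Borel $W_n:Z^n\to[0,1]$ with $W_0=c$, with $W_n\le\Phi W_{n+1}$ everywhere, and with $\limsup_nW_n(z|n)\le f(z)$ for all $z$.*

*(B) For each $\eta>0$ there are Borel $W_n:Z^n\to[0,1]$ with $W_0=c$, with $\Phi W_{n+1}\le W_n+\eta2^{-n-1}$ almost everywhere, and with $\limsup_nW_n(z|n)\ge f(z)$ for all $z$.*

*Proof.* Fix a compatible metric on $Z$ and use the maximum metric on $Z^n$. Put $K_0=Z^0$ and $w_0=c$. Round $n\ge0$ of an auxiliary game has two moves.

- Player I chooses a Borel set $C_n\subseteq K_n$ of positive measure and a Borel function $w_{n+1}:Z^{n+1}\to[0,1]$ with $\Phi w_{n+1}\ge w_n$ almost everywhere on $C_n$.
- Player II chooses a compact set $K_{n+1}\subseteq B_{n+1}:=(C_n\times Z)\cap\{w_{n+1}>0\}$ of positive measure. Its diameter, and the oscillation of $w_{n+1}$ on it, must be at most $2^{-n}$.

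Player I can always choose $w_{n+1}=1$. The set $B_{n+1}$ has positive measure by (5), since $w_n>0$ on $C_n$. By separability and inner regularity, each of its Borel subsets of positive measure contains a legal move of II.

For fixed $n$, the projections of $K_j$, $j\ge n$, to $Z^n$ are nested nonempty compact sets whose diameters tend to zero. A play therefore determines a unique $z$ with $z|n\in K_n$ for all $n$, and $z$ depends continuously on the play. Player I wins if $\limsup_nw_n(z|n)\le f(z)$. The left-hand side equals $\limsup_n\sup_{K_n}w_n$, whose terms each depend on finitely many moves. So the winning set is Borel, and (F2) applies.

*Suppose I has a winning strategy.* We build countable families $\mathcal T_n$ of finite plays that follow it and end with I's move in round $n$, such that their sets $C_n$ are pairwise disjoint. The family $\mathcal T_0$ consists of the opening move.

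For each play in $\mathcal T_n$, take a maximal family of answers of II for which the strategy's next sets $C_{n+1}$ are pairwise disjoint. This family is countable, because the sets have positive measure. They cover $B_{n+1}$ up to a null set, since otherwise the remainder would contain one more answer. The extended plays form $\mathcal T_{n+1}$.

Let $W_n=w_n$ on the set $C_n$ of each play in $\mathcal T_n$, and let $W_n=0$ elsewhere. On $C_n\times Z$ we have $W_{n+1}=w_{n+1}$ almost everywhere. By Fubini's theorem and (5), $W_n\le\Phi W_{n+1}$ almost everywhere.

Now fix $z$. If $z|n$ lies in a set $C_n$ from $\mathcal T_n$ for every $n$, then by disjointness the corresponding plays extend one another. They form a play won by I, so $\limsup W_n(z|n)\le f(z)$. Otherwise $W_n(z|n)$ is eventually zero, and the same inequality holds.

Finally, apply Lemma 2 on $\bigsqcup_nZ^n$, with $\nu$ the point mass at $\emptyset$ and the kernel that appends a $\Gamma$-distributed entry. It gives a Borel set $E\ni\emptyset$, closed under this kernel, on which $W_n\le\Phi W_{n+1}$. Setting $W_n=0$ off $E$ does not change $\Phi W_{n+1}$ on $E$. This gives (A).

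*Suppose II has a winning strategy.* Fix a finite play that follows it and ends with $K_n$. For each legal move $e=(C,w)$ of I, let $g_e$ equal $w$ on II's answer to $e$, and $1$ elsewhere. Let $g$ be the essential infimum of the functions $g_e$, realised as the pointwise infimum over a countable list of moves. We claim that

$$\Phi g\le w_n\quad\text{almost everywhere on }K_n. \tag{6}$$

Otherwise there are $\gamma>0$ and a Borel set $C\subseteq K_n$ of positive measure on which $\Phi g\ge w_n+\gamma$. By (5), the move $e=(C,\max\{0,g-\gamma\})$ is legal. On II's answer, which has positive measure, we get $g_e=g-\gamma<g$. This contradicts the definition of $g$.

We now assign to some histories $\zeta\in Z^n$ a finite play that follows II's strategy and has $\zeta\in K_n$. The empty history carries the empty play. Suppose $\zeta$ carries a play, with associated function $g$, and let $\zeta'$ be a one-step extension of $\zeta$ with $g(\zeta')<1$. Extend the play by the first listed move $e$ with

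$$g_e(\zeta')<\min\{1,\ g(\zeta')+\eta2^{-n-1}\}$$

and by II's answer. That answer contains $\zeta'$, because $g_e(\zeta')<1$. Assign the extended play to $\zeta'$. All other histories carry no play.

At each length countably many plays are used, each on a Borel set. Let $W_n(\zeta)=w_n(\zeta)$ if $\zeta$ carries a play, and $W_n(\zeta)=1$ otherwise. In the first case $W_{n+1}(\zeta,\cdot)\le g(\zeta,\cdot)+\eta2^{-n-1}$, so (5) and (6) give the one-step inequality in (B). In the second case that inequality is trivial.

If all prefixes of $z$ carry plays, these form a play won by II, and $\limsup W_n(z|n)>f(z)$. Otherwise $W_n(z|n)$ is eventually $1$. This gives (B). ∎

**Step 1: (B) implies $p^*(f)\le c$.** Fix $\eta>0$ and the functions in (B). We construct a gMDP that simulates $\hat{\mathbf M}$ and in which no strategy obtains more than $c+\eta$.

We first choose outputs. For $\alpha\in\Lambda(s)$, use (F1) to select a point $y(s,\alpha)$ with label $\alpha$, within $\epsilon$ of $\hat h(s)$ when $s\ne\bot$. For $\alpha\notin\Lambda(s)$, put $y(s,\alpha)=\hat h(s)$. The map $y$ is Borel outside a Borel subset of $\mathbb S$ that is null for the law of $s(\zeta)$ under every $\lambda_n$. Reset $y(s,\cdot)=\hat h(s)$ on that subset.

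Then $y$ is Borel, and so is the nonempty-valued map $\Lambda^\circ(s)=\{\alpha:\mathsf L(y(s,\alpha))=\alpha\}$. It agrees with $\Lambda$ off the null set. For the rest of this step we use $\Lambda^\circ$ in place of $\Lambda$, which changes $\Phi W_{n+1}$ only on a null set.

For $\zeta\in Z^n$ and $u\in\mathbb U$, abbreviate $g=W_{n+1}(\zeta,u,\cdot,\cdot)$, $P=\hat{\mathbb T}(\cdot\mid s(\zeta),u)$ and $\delta=\delta(s(\zeta),u)$. Let

$$\rho=\min\{\rho'\ge0:P(g_\flat>g_\flat(\bot)+\rho')\le\delta\}\in[0,1].$$

Define $\kappa:\mathbb S_\bot\to[0,1]$ to be $1$ where $g_\flat>g_\flat(\bot)+\rho$ and $0$ where $g_\flat<g_\flat(\bot)+\rho$. On the remaining level set, let $\kappa=0$ if $\rho=0$, and otherwise let $\kappa$ be the least constant for which $\int\kappa\,dP=\delta$. Such a constant exists, because $\rho>0$ implies $P(g_\flat\ge g_\flat(\bot)+\rho)\ge\delta$. The function $\kappa$ is jointly Borel in $\zeta$, $u$ and its argument. It satisfies

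$$\int\kappa\,dP\le\delta,\qquad\rho\int\kappa\,dP=\rho\delta,\qquad(1-\kappa)g_\flat+\kappa\,g_\flat(\bot)=\min\{g_\flat,g_\flat(\bot)+\rho\}-\rho\kappa. \tag{7}$$

The model $\mathbf M$ has state space $\bigsqcup_{n\ge1}Z^n$ and input space $\mathbb U$. A history ending in $(u,s,\alpha)$ has output $y(s,\alpha)$. From $\zeta$, under input $u$, the model:

1. draws $s''\sim P$;
2. sets $s'=\bot$ with probability $\kappa(s'')$, and $s'=s''$ otherwise;
3. appends $(u,s',\alpha)$, where $\alpha$ is the first minimiser of $g(s',\cdot)$ over $\Lambda^\circ(s')$.

The initial law is given by the same step from $\emptyset$, with a fixed $u$. Relate $s\in\mathbb S$ to $\zeta$ when $s=s(\zeta)$, and use the identity interface. By (7), the joint law of $s''$ and the new history is a lifting with the required mass. Hence $\hat{\mathbf M}\preceq^\delta_\epsilon\mathbf M$.

Take any strategy for $\mathbf M$, and let $\zeta_n$ be the history of length $n$. Each transition is absolutely continuous with respect to $\Gamma$, so the law of $\zeta_n$ is absolutely continuous with respect to $\lambda_n$. By (7), the conditional mean of $W_{n+1}(\zeta_{n+1})$ given the past is at most $\Phi W_{n+1}(\zeta_n)$. By (B), $W_n(\zeta_n)+\eta2^{-n}$ is therefore a bounded supermartingale, and its limit is at least $f$. The outputs carry the appended labels, so $J_f\le c+\eta$. Since $\eta$ was arbitrary, $p^*(f)\le c$.

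**Step 2: (A) gives a strategy with $J_f\ge c-\eta$ on all of $\mathcal F$.** Put $\eta_n=\eta2^{-n-2}$. The strategy stores a history $\zeta_n$, starting with $\zeta_0=\emptyset$, and repeats the following steps.

1. It picks the first $u$ for which $g=W_{n+1}(\zeta_n,u,\cdot,\cdot)$ satisfies $\Phi_{s(\zeta_n),u}(g)\ge W_n(\zeta_n)-\eta_n$. If $n\ge1$, it applies an input drawn from $I(u,s(\zeta_n),x_{n-1})$.
2. It observes $x_n$ and picks $s\mathcal Rx_n$ with $g(s,\ell(x_n))\ge g^\sharp(x_n)-\eta_n$.
3. It appends $(u,s,\ell(x_n))$ to obtain $\zeta_{n+1}$.

By (A) and (F1), these choices exist and can be made universally measurable. They involve neither $\pi$, nor $\mathbb T$, nor a lifting. For every $\mathbf M\in\mathcal F$, Lemma 1 gives

$$\mathbb E\,W_{n+1}(\zeta_{n+1})\ge\mathbb E\,W_n(\zeta_n)-2\eta_n .$$

The last inequality in (A) holds on every path. By the reverse Fatou lemma,

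$$J_f(\mathbf C,\mathbf M)\ge\mathbb E\limsup_nW_n(\zeta_n)\ge\limsup_n\mathbb E\,W_n(\zeta_n)\ge c-\eta .$$

**Conclusion.** The theorem is trivial if $p^*(f)=0$. Otherwise take $c\in(0,p^*(f))$ with $c\ge p^*(f)-\eta/2$. Step 1 excludes (B), so (A) holds. Apply Step 2 with $\eta/2$. ∎

### Proof of Theorem 3

(a) Let $N=\sum_i1/p_i$ and $f=1-N^{-1}\sum_i\mathbf 1_{\neg\psi_i}/p_i$. The hypothesis gives $p^*(f)\ge1-k/N$. Theorem 2, with accuracy $\eta/N$, yields one strategy with $\sum_i\mathbb P(\neg\psi_i)/p_i\le k+\eta$ for all $\mathbf M\in\mathcal F$.

(b) Fix $0<p\le1/k$. The abstraction has a single input. It starts in each of the states $1,\dots,k$ with probability $p$, and in state $0$ otherwise. These states share one output. State $i$ then moves to an absorbing state $i'$ with its own label. Let $\psi_i$ say that the second label is not that of $i'$. By (F4), the hypothesis of the theorem holds with $p_i=p$.

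The concrete states are the nonempty sets $H\subseteq\{0,\dots,k\}$, which have the shared output, together with the absorbing states $i'$. Relate $i$ to $H$ when $i\in H$, and relate $i'$ to itself. From $H$, input $i\in H$ leads to $i'$, and any other input acts like $\min H$. At $(i,H)$ the interface applies input $i$. The models used below differ only in their initial laws. For a given strategy, let $c(i\mid H)$ be its probability of moving from $H$ to $i'$.

A deterministic strategy moves from $\{1,\dots,k\}$ to one fixed state $i'$. The model that starts in $\{1,\dots,k\}$ with probability $kp$, and in $\{0\}$ otherwise, belongs to the frame. In it, $\psi_i$ is violated with probability $kp$.

For a randomised strategy, $c(i\mid\{i,j\})+c(j\mid\{i,j\})=1$ for all distinct $i,j\in\{1,\dots,k\}$. So some $i$ has $\sum_{j\ne i}c(i\mid\{i,j\})\ge(k-1)/2$. Give initial probability $p$ to $\{i\}$ and to each of these $k-1$ pairs, and give the rest to $\{0\}$. Coupling $i$ with $\{i\}$, each $j$ with $\{i,j\}$, and $0$ with $\{0\}$ shows that this model belongs to the frame. In it, $\psi_i$ is violated with probability at least $p+p(k-1)/2=(k+1)p/2$. ∎

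### Proof of Theorem 4

Let $v$ and $v'$ be distinct vertices of a finite stochastic parity game $G$, neither of them initial. The game $G[v\to v']$ has one new Min vertex, of priority $0$, with successors $v$ and $v'$. Every edge of $G$ that entered $v$ now enters the new vertex. In other words, Min may divert any arrival at $v$ to $v'$.

**Lemma 4.** *At least one of $G[v\to v']$ and $G[v'\to v]$ has the same value as $G$.*

*Proof.* Min need not divert, so neither value exceeds $\operatorname{val}(G)$. Let $G'$ be the game in which Min may divert any arrival at $v$ or $v'$ to a new Max vertex $o$ with successors $v$ and $v'$. All new vertices have priority $0$. Using memory, Max can move from $o$ to the intended vertex and otherwise play optimally as in $G$. So $\operatorname{val}(G')\ge\operatorname{val}(G)$.

By (F3), Max has an optimal memoryless strategy in $G'$. Suppose it chooses $v'$ at $o$. Then Min can reproduce in $G'$ every diversion available in $G[v\to v']$. The same strategy therefore guarantees $\operatorname{val}(G)$ in $G[v\to v']$. The other case is symmetric. ∎

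**The lists.** For each $q$, start with $S'=\mathbb S_\bot$ and call one of its elements the leader. For each other $s\in S'$ in turn, apply Lemma 4 in the current game to $(\text{leader},q)$ and $(s,q)$. Insert a diversion that preserves the value, and make its target the new leader. Append the final leader to the list for $q$, remove it from $S'$, and repeat until $S'$ is empty.

This makes $|Q|\binom n2$ insertions. Given $\operatorname{val}(G_D)$, each is decided by solving one game. The final game $G^+$ has value $\operatorname{val}(G_D)$. Let $\mu$ be an optimal memoryless strategy of Max in $G^+$.

Consider the set of vertices to which Min can steer a given arrival through inserted vertices. Inserting $v\to v'$ keeps every vertex in this set, and adds $v'$ if the set contained $v$. The inserted vertices form no cycle, since edges between them run from older to newer ones. Consequently, in $G^+$ Min can steer an arrival at $(s,q)$ to $(\tilde s,q)$ whenever $\tilde s$ equals or precedes $s$ in the list for $q$.

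**The guarantee.** Fix a model in a frame covered by $D$. For the analysis only, generate each concrete state $x_{t+1}$ jointly with an auxiliary state $s''$ from $\mathbb W(\cdot\mid u_t,s_t,x_t)$. Use the initial lifting in the first step, and take $s''=\bot$ when $s_t=\bot$. This does not change the closed-loop law.

Let $s^\circ=s''$ if $s''\mathcal Rx_{t+1}$. Otherwise let $s^\circ$ be the first element of $D$ related to $x_{t+1}$. Then:

- the conditional law of $s^\circ$ given the past lies in $\mathcal P_D(s_t,u_t)$;
- $\ell(x_{t+1})\in\Lambda(s^\circ)$;
- $s_{t+1}$ equals or precedes $s^\circ$ in the list for $q_{t+1}$.

By convexity, the first property remains true if we condition only on the past triples $(s^\circ,\ell(x),s)$. The conditional law is then a mixture of extreme points of $\mathcal P_D(s_t,u_t)$. The sequence of triples therefore has the law of a play of $G^+$ in which Max uses $\mu$ and Min uses a randomised history-dependent strategy. Hence $(q_t)$ is accepting with probability at least $\operatorname{val}(G_D)$.

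**Optimality.** Since $\{\bot\}$ covers every frame, the guarantee gives $p^*(\psi)\ge\operatorname{val}(G_{\{\bot\}})$.

Conversely, fix an optimal memoryless strategy of Min in $G_{\{\bot\}}$. It defines a finite gMDP with inputs $\mathbb U$ and states $(s,q,\alpha)$, where $\alpha\in\Lambda(s)$ is the label last chosen. Give this state an output with label $\alpha$, within $\epsilon$ of $\hat h(s)$ when $s\ne\bot$. Relate $s$ to $(s,q,\alpha)$, and use the identity interface. Min moves mass at most $\delta(s,u)$ to $\bot$, and coupling the unmoved mass identically gives the required liftings. So this gMDP simulates $\hat{\mathbf M}$. Its control strategies are strategies of Max against an optimal opponent, and therefore $p^*(\psi)\le\operatorname{val}(G_{\{\bot\}})$. ∎
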